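# Topological Limits on the Equivalence of Infinite Horizon Optimization Problems and Global Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discounted infinite horizon problems with binary decisions can be transformed into Hölder or Lipschitz minimization problems on a cube. We prove a limit on further improvement. Consider any transformation into $m$ variables that is continuous in the costs and whose optimal solutions are turned into optimal strategies by a fixed map. Then some transformed problem has an optimal set with an infinite Betti number in a degree at most $\lfloor (m-1)/2\rfloor$, and this degree is best possible. For a generic cost function, in the sense of Baire, the objective has infinitely many stationary values and is not convex, analytic, or definable in any o-minimal structure. An infinitely differentiable objective is nevertheless attainable in one variable. With degree $m-1$, the lower bounds also hold when the costs may be read to finite precision while the strategy is recovered.

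**Key Words and Phrases** infinite horizon optimization, global optimization, Betti numbers, stationary points, van Kampen–Flores theorem

## 1 Introduction

The aim of this paper is to determine how regular a global optimization problem can be while it still represents infinite horizon optimization. Kiatsupaibul and Smith [9] obtain a Hölder objective in one variable and a Lipschitz objective in several (see also [10]). Their Example 1 points out that the objective may have infinitely many local minima. One might hope that more variables, or a better encoding, would give a problem with finitely many stationary values.

We show that this is impossible for transformations that are continuous in the costs and have a decoder in the sense of Definition 1. Some optimal sets have infinite Betti numbers (Theorem 2). A generic problem, although it has a unique optimal strategy, is sent to an objective whose stationary values accumulate at the optimal value (Theorem 3). The transformation may be nonlinear, may change the optimal value, and may be arbitrarily expensive to evaluate. Theorems 4 and 5 give matching constructions.

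The main tool is a van Kampen–Flores theorem for correspondences (Theorem 1). The closest results we know are those of Goaoc et al. [4] and Patáková [12]. They bound Helly and Radon numbers of set families under a uniform bound on the Betti numbers of all intersections, in the same range of degrees. Theorem 1 needs no uniform bound, and its hypothesis concerns only the individual values of the correspondence.

In computable analysis, Le Roux and Pauly [11] show that choosing a point from a convex set of fixed dimension, or from a set of fixed finite cardinality, is weaker than choosing a path through a binary tree. Brattka et al. [1] show that connected sets suffice for that task. Those papers allow reductions that depend on the representation of the input, so our results do not contain theirs.

All chains, homology groups and cohomology groups below have coefficients in the two-element field $\mathbb F_2$. Standard topological facts can be found in Hatcher [5].

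## 2 Mathematical Model

We use the model of [9] with all strategies feasible. A transformation that handles every feasible set must handle this one.

Let $Z=\{0,1\}^{\mathbb N}$, and fix $B>0$ and $0<\gamma<r$. Let $\mathcal C$ be the set of cost functions $c:Z\times\mathbb N\to\mathbb R$ with two properties.

1. The cost $c(s,n)$ depends on $s$ only through $s_1,\dots,s_n$.
2. $|c(s,n)|\le B(1+\gamma)^n$ for all $s$ and $n$.

The metric
$$d(c,c')=\sup_{s,n}\frac{|c(s,n)-c'(s,n)|}{(1+r)^n}$$
induces the product topology on $\mathcal C$, which is compact. A property holds for *generic* $c$ if it holds outside a countable union of nowhere dense sets.

**Program 1**
$$\min\ \tilde c(s)=\sum_{n=1}^\infty\frac{c(s,n)}{(1+r)^n}\qquad\text{s.t. } s\in Z.$$

Write $S_*(c)$ for its set of optimal strategies. Put $I^m=[0,1]^m$, where $m\ge1$. A *transformation into $m$ variables* is a family of functions $f_c:I^m\to\mathbb R$, $c\in\mathcal C$, such that $f_c(y)$ is jointly continuous in $(c,y)$. It replaces Program 1 by

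**Program 2**
$$\min\ f_c(y)\qquad\text{s.t. } y\in I^m.$$

Write $Y_*(c)$ for the optimal set of Program 2 and $f_*(c)$ for its optimal value. The graph $W=\{(c,y):y\in Y_*(c)\}$ is compact.

**Definition 1** *A transformation has a* fixed decoder *if there is a map $\pi:I^m\to Z$, not necessarily continuous, with $\pi(Y_*(c))\subseteq S_*(c)$ for all $c$.*

*It has a* local decoder *if, for each period $n$, each point of $W$ has a neighborhood $O$ in $W$ and a decision $a\in\{0,1\}$ with the following property: whenever $(c,y)\in O$, some $s\in S_*(c)$ has $s_n=a$.*

The second notion covers any procedure that outputs an optimal strategy and, before each decision, has read only $y$ and finitely many costs, all to finite precision. Some condition like continuity in $c$ is indispensable. Without it, one could solve Program 1 first and then output a quadratic centered at a code for the answer.

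The transformations of [9] have fixed decoders. We will use the one-dimensional one,
$$h_c(y)=\min_{s\in Z}\{\tilde c(s)+M|y-x(s)|^\alpha\},\qquad x(s)=\sum_{n=1}^\infty\frac{s_n}{3^n},\tag{1}$$
where $M>0$ and $0<\alpha\le1$ depend only on $B,\gamma,r$. The map $x$ is injective. The function $h_c(y)$ is jointly continuous and is $\alpha$-Hölder in $y$ with constant $M$. Its set of minimizers on $[0,1]$ is $x(S_*(c))$.

For a compact set $E\subset\mathbb R^m$, the *Betti number* $b_q(E)$ is the dimension of the Čech cohomology group
$$\check H^q(E)=\varinjlim H^q(U),$$
where $U$ runs over the open neighborhoods of $E$. Thus $b_0(E)$ is finite exactly when $E$ has finitely many components, and $b_q(E)=0$ for $q\ge m$.

For $t>0$, define the level set $\Lambda_c(t)=\{y\in I^m:f_c(y)<f_*(c)+t\}$. Then
$$\check H^q(Y_*(c))=\varinjlim_{t\downarrow0}H^q(\Lambda_c(t)).\tag{2}$$
To see this, take the points of $\mathbb R^m$ at distance less than $t$ from $I^m$ whose nearest point in $I^m$ lies in $\Lambda_c(t)$. These open sets form a neighborhood base of $Y_*(c)$, and they deformation retract onto $\Lambda_c(t)$.

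## 3 Correspondences with Finite Betti Numbers

A chain map is *nontrivial* if it sends every vertex to a sum of an odd number of points. We rely on the following homological form of the van Kampen–Flores theorem.

**Proposition 1** (Goaoc et al. [4, Corollary 13]) *For every nontrivial chain map from the $k$-skeleton of the $(2k+2)$-simplex to the singular chains of $\mathbb R^{2k}$, there are two disjoint faces whose images have intersecting supports.*

Fix positive integers $k_1,k_2,\dots$, and put $\kappa=\sup_jk_j\le\infty$. Let $\Delta_j$ be the standard simplex of dimension $2k_j+2$. Let $P=\prod_{j\ge1}\Delta_j$, with a metric inducing the product topology and with projections $\mathrm{pr}_j$.

Three lemmas lead to Theorem 1. The first sorts the compact sets with finite Betti numbers into countably many classes.

**Definition 2** *A* frame *consists of an open set $V$ in a Euclidean space and, for each $q<\kappa$, a linear map $\theta_q$ from the singular $q$-chains of $V$ to some $\mathbb F_2^{n_q}$. Each $\theta_q$ vanishes on boundaries, and the first coordinate of $\theta_0$ counts points modulo 2.*

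*The frame* fits *a nonempty compact set $E\subset V$ if, for every $q<\kappa$ and every open $U$ with $E\subset U\subseteq V$:*

*(a) $\theta_q$ maps the $q$-cycles of $U$ onto $\mathbb F_2^{n_q}$;*

*(b) there is an open $U'$ with $E\subset U'\subseteq U$ such that every $q$-cycle $z$ of $U'$ with $\theta_q(z)=0$ bounds in $U$.*

**Lemma 1** *There is a countable family of frames in $\mathbb R^m$ such that every nonempty compact $E$ with $b_q(E)<\infty$ for all $q<\kappa$ is fitted by one of them. If a frame fits $E$, then its pullback to $V\times\mathbb R^l$ fits $E\times\{w\}$ for every $w\in\mathbb R^l$.*

**Proof.** Let $\mathcal V$ be the countable family of finite unions of rational open boxes. It contains a neighborhood base of every compact set. Each member has finite-dimensional cohomology, by Mayer–Vietoris. For each $V\in\mathcal V$, fix one cocycle in every cohomology class. A finite list of these cocycles, beginning with the constant $0$-cocycle $1$, defines a frame by evaluation. There are countably many such frames.

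Given $E$, choose bases of the groups $\check H^q(E)$, $q<\kappa$, beginning with $1$. Only finitely many classes are involved, so they are represented on a single $V\in\mathcal V$. Consider the resulting frame.

The chosen classes of degree $q$ remain linearly independent in $H^q(U)=\mathrm{Hom}(H_q(U),\mathbb F_2)$. This gives (a).

For (b), take $U_1\in\mathcal V$ with $E\subset U_1\subseteq U$. Each of the finitely many classes in $H^q(U_1)$ agrees, on some neighborhood of $E$, with a linear combination of the chosen classes. Let $U'\subseteq U_1$ be a neighborhood that serves for all of them. A $q$-cycle $z$ of $U'$ with $\theta_q(z)=0$ is annihilated by all of $H^q(U_1)$. Hence it bounds in $U_1$.

Finally, the products of the sets $U$ with open balls about $w$ form a neighborhood base of $E\times\{w\}$. Each projects onto $U$ by a homotopy equivalence, so (a) and (b) pass to the pullback. ■

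Let $\Gamma$ be a correspondence from $P$ to a Euclidean space, with nonempty values and compact graph. For $A\subseteq P$, define the open set
$$N(A,\rho)=\{y:\ \mathrm{dist}(y,\Gamma(p))<\rho\text{ for some }p\text{ with }\mathrm{dist}(p,A)<\rho\}.$$
When $A$ is compact, these sets form a neighborhood base of $\Gamma(A)$ as $\rho\downarrow0$, because the graph is compact.

The second lemma constructs an approximate selection of $\Gamma$ at the level of chains. It adapts the classical arguments behind the Vietoris–Begle and Leray–Hirsch theorems. The set $X$ in its statement need not be closed.

**Lemma 2** *Suppose that one frame fits $\Gamma(p)$ for every $p$ in a set $X\subseteq P$. Let $k\le\kappa$ be a positive integer and let $\varepsilon>0$. Then there are open balls $O_p\subseteq P$, centered at the points $p\in X$, with the following property.*

*Let $L$ be a finite simplicial complex embedded in $P$. Suppose that for each vertex $v$ there is $p(v)\in X$ such that $O_{p(v)}$ contains every simplex containing $v$. Then there is a nontrivial chain map $\phi$ from the $k$-skeleton of $L$ to singular chains, with $\phi(\sigma)$ supported in $N(\sigma,2\varepsilon)$ for every $\sigma$.*

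**Proof.** For $p\in X$, choose $0<\rho_k(p)\le\varepsilon$ with $N(p,\rho_k(p))\subseteq V$. For $q=k-1,\dots,0$, use (b) to choose $0<\rho_q(p)\le\rho_{q+1}(p)/3$ such that
$$\text{every $q$-cycle $z$ of }N(p,3\rho_q(p))\text{ with }\theta_q(z)=0\text{ bounds in }N(p,\rho_{q+1}(p)).\tag{3}$$
Give $O_p$ the radius $\rho_0(p)$.

We define $\phi$ on $q$-simplices by induction, maintaining two conditions.

1. The chain $\phi(\sigma)$ is supported in $N(p_\sigma,\rho_q(p_\sigma))$, where $p_\sigma=p(v)$ for some vertex $v$ of $\sigma$.
2. The vector $\theta_q(\phi(\sigma))$ equals $(1,0,\dots,0)$ if $q=0$, and equals $0$ if $0<q<k$.

For $q=0$, property (a) supplies the chains. They consist of an odd number of points.

Let $\sigma$ have dimension $q$, where $1\le q\le k$. Among the points $p_\tau$ belonging to the facets $\tau$ of $\sigma$, let $p_\sigma$ maximize $\rho_{q-1}$, and call the maximum $\rho$. Every ball $O_{p_\tau}$ contains $\sigma$ and has radius at most $\rho$. Hence $\mathrm{dist}(p_\tau,p_\sigma)<2\rho$, and $\phi(\partial\sigma)$ is a cycle supported in $N(p_\sigma,3\rho)$.

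Condition 2 gives $\theta_{q-1}(\phi(\partial\sigma))=0$; when $q=1$, the two equal vectors cancel. By (3), the cycle bounds a chain $\phi(\sigma)$ in $N(p_\sigma,\rho_q(p_\sigma))$. If $q<k$, use (a) to add a cycle of the same set so that $\theta_q(\phi(\sigma))=0$. This completes the induction.

Since $\mathrm{dist}(p_\sigma,\sigma)<\varepsilon$, condition 1 gives the required bound on the support. ■

The third lemma shows that one member of a cover of a product of simplices contains an algebraic copy of the corresponding factor.

**Lemma 3** *Let $Q=\Delta_1\times\dots\times\Delta_J$ be triangulated by straight simplices and covered by subcomplexes $L_1,\dots,L_J$. Then, for some $j$, there is a nontrivial chain map $\psi$ from the simplicial chains of $\Delta_j$ to those of $L_j$ such that $\psi(F)$ is supported in $\mathrm{pr}_j^{-1}(F)$ for every face $F$.*

**Proof.** Put $A_j=\mathrm{pr}_j^{-1}(\partial\Delta_j)\subset Q$. Let $u_j\in H^*(Q,A_j)$ be the pullback of the generator of $H^*(\Delta_j,\partial\Delta_j)$. By the Künneth formula, the cup product $u_1\cdots u_J$ is nonzero in $H^*(Q,\partial Q)$.

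Suppose that every $u_j$ vanishes on $(L_j,L_j\cap A_j)$. By excision and the exact sequence of a triple, $u_j$ then comes from $H^*(Q,L_j\cup A_j)$. The product comes from $H^*(Q,Q)=0$, which is impossible.

Fix a $j$ for which $u_j$ does not vanish there, and drop the subscript. Put $e=\dim\Delta$. There is an $e$-chain $z$ of $L$, with $\partial z$ supported in $A$, whose projection is nonzero in $H_e(\Delta,\partial\Delta)$. Set $\psi(\Delta)=z$.

We continue by downward induction. Let $1\le q\le e$. Suppose that $\psi(F)$ has been defined with the required support for $\dim F\ge q$, and that $\partial\psi(F)=\psi(\partial F)$ for $\dim F>q$.

For a $(q-1)$-simplex $\tau$ of $L$, let $E_\tau$ be the smallest face of $\Delta$ containing $\mathrm{pr}(\tau)$. For a $q$-face $F$, let $w_\tau(F)$ be the coefficient of $\tau$ in $\partial\psi(F)$. The induction hypothesis and $\partial\partial=0$ show that $w_\tau$ is a cocycle on $\Delta$. It vanishes on faces that do not contain $E_\tau$.

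If $E_\tau=\Delta$, then $w_\tau=0$. For $q=e$ this holds because $\partial z$ lies in $A$, and for $q<e$ no $q$-face contains $\Delta$. In this case put $w'_\tau=0$. Otherwise, choose a vertex $v\notin E_\tau$, and define on $(q-1)$-faces
$$w'_\tau(F')=\begin{cases}w_\tau(F'\cup\{v\})&\text{if }v\notin F',\\0&\text{if }v\in F'.\end{cases}$$
Then $w'_\tau(\partial F)=w_\tau(F)$ for every $q$-face $F$. If $v\in F$, this is immediate. If $v\notin F$, it is the cocycle identity on $F\cup\{v\}$. Moreover, $w'_\tau(F')=0$ unless $F'\supseteq E_\tau$. Therefore the chains
$$\psi(F')=\sum_\tau w'_\tau(F')\,\tau$$
have the required supports and satisfy $\psi(\partial F)=\partial\psi(F)$.

It remains to prove that $\psi$ is nontrivial. The images of any two vertices differ by a boundary, so they have the same parity. Suppose that this parity is even. Each face $F$ is convex and supports $\mathrm{pr}\,\psi(F)$. By induction on dimension, we can therefore choose singular chains $\chi(F)$ in $F$ with
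$$\partial\chi(F)=\mathrm{pr}\,\psi(F)+\chi(\partial F).$$
For $F=\Delta$, this says that $\mathrm{pr}(z)$ is zero in $H_e(\Delta,\partial\Delta)$, contrary to the choice of $z$. ■

We now assign one factor of $P$ to each frame. This device comes from the classical proof that the Hilbert cube is not a countable union of zero-dimensional sets (see [7] for that result, and [3] for dimension estimates in terms of the cohomology of fibers).

**Theorem 1** *Let $G$ be a correspondence from $P$ to $\mathbb R^m$ with nonempty values and compact graph. Suppose that $b_q(G(p))<\infty$ for all $p\in P$ and all $q<\kappa$. Let $g_j:P\to\mathbb R^{m_j}$ be continuous, where $m_j\ge0$ and $m+m_j\le2k_j$. Then there are $j$ and $p,p'\in P$ such that $p_j$ and $p'_j$ lie in disjoint faces of $\Delta_j$, while*
$$G(p)\cap G(p')\ne\emptyset\qquad\text{and}\qquad g_j(p)=g_j(p').$$

**Proof.** By appending zero coordinates, we may assume that $m+m_j=2k_j$. Put
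$$\Gamma_j(p)=G(p)\times\{g_j(p)\}\subset\mathbb R^{2k_j},$$
and write $N_j$ for the corresponding sets $N$.

Suppose that the conclusion fails. For disjoint faces $F,F'$ of $\Delta_j$, the compact sets $\Gamma_j(\mathrm{pr}_j^{-1}F)$ and $\Gamma_j(\mathrm{pr}_j^{-1}F')$ are then disjoint. Choose $\varepsilon_j>0$ such that, for all such pairs,
$$N_j(\mathrm{pr}_j^{-1}F,2\varepsilon_j)\cap N_j(\mathrm{pr}_j^{-1}F',2\varepsilon_j)=\emptyset.\tag{4}$$

Enumerate the frames of Lemma 1. Let $X_j$ be the set of $p$ for which the $j$th frame fits $G(p)$. The sets $X_j$ cover $P$, and the pullback of the $j$th frame fits $\Gamma_j(p)$ for all $p\in X_j$. Apply Lemma 2 to $\Gamma_j$, $X_j$, $k_j$ and $\varepsilon_j$, and give the resulting balls the label $j$. Finitely many of the labeled balls cover $P$. Let $J$ be their largest label.

Regard $Q=\Delta_1\times\dots\times\Delta_J$ as a subset of $P$ by fixing the remaining coordinates. Triangulate $Q$ so finely that, for every simplex $\sigma$, one of the selected balls contains all simplices meeting $\sigma$. Give $\sigma$ the label of such a ball. Let $L_j$ consist of the simplices labeled $j$ and their faces. These subcomplexes cover $Q$, and each $L_j$ satisfies the hypothesis of Lemma 2 for the balls labeled $j$.

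Take $j$ and $\psi$ from Lemma 3, and take $\phi$ for $L_j$ from Lemma 2. The composition $\phi\psi$ is a nontrivial chain map from the $k_j$-skeleton of $\Delta_j$ to the singular chains of $\mathbb R^{2k_j}$. It sends $F$ to a chain supported in $N_j(\mathrm{pr}_j^{-1}F,2\varepsilon_j)$. By (4), this contradicts Proposition 1. ■

## 4 Limits on Transformations from Infinite Horizon Problems to Global Optimization Problems

**Theorem 2** *Consider a transformation into $m$ variables that has a fixed decoder or a local decoder. Put $D=\lfloor(m-1)/2\rfloor$ in the first case and $D=m-1$ in the second. Then the cost functions $c$ with*
$$\sum_{q=0}^{D}b_q(Y_*(c))=\infty$$
*are dense in $\mathcal C$.*

**Proof.** Suppose that the sum is finite throughout a nonempty open set. For some $c^0$ and $n_0$, this set contains every cost function that agrees with $c^0$ in periods $1,\dots,n_0$.

The integers $k_j$ and amplitudes $\delta_j\in(0,B]$ will be specified below. Divide the periods after $n_0$ into consecutive finite blocks, where block $j$ has one period $n(j,F)$ for each face $F$ of $\Delta_j$. For $p\in P$, let $p_j(F)$ be the total barycentric weight that $p_j$ gives to the vertices of $F$. Define $c_p$ to agree with $c^0$ through period $n_0$, and put
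$$c_p(s,n)=\delta_j\,\bigl(1-2p_j(F)\bigr)\,s_n\qquad\text{for }n=n(j,F).\tag{5}$$
The map $p\mapsto c_p$ is continuous, so $G(p)=Y_*(c_p)$ has compact graph.

For $n>n_0$, the decision $s_n$ affects only the cost of period $n$. Hence we have the following.

(∗) Let $p_j\in F$ and $p'_j\in F'$, where $F\cap F'=\emptyset$, and let $n=n(j,F)$. Then every strategy in $S_*(c_p)$ has $s_n=1$, and every strategy in $S_*(c_{p'})$ has $s_n=0$.

*Fixed decoder.* Take $k_j=D+1=\lceil m/2\rceil$, $m_j=0$ and $\delta_j=B$. Theorem 1 gives $p,p'$ as in (∗) and a point $y\in G(p)\cap G(p')$. The strategy $\pi(y)$ is optimal for both $c_p$ and $c_{p'}$, contradicting (∗).

*Local decoder.* Define recursively
$$m_1=0,\qquad k_j=m+m_j,\qquad m_{j+1}=m_j+2k_j+3,$$
and put $g_j(p)=(p_1,\dots,p_{j-1})\in\mathbb R^{m_j}$.

For each $n$, apply the Lebesgue number lemma to the cover of $W$ in Definition 1. It gives $\eta_n>0$ such that, if $Y_*(c)\cap Y_*(c')\ne\emptyset$ and $d(c,c')<\eta_n$, then $c$ and $c'$ have optimal strategies with the same $n$th decision. Choose the $\delta_j$ nonincreasing, with $2\delta_j<\eta_n$ for every $n$ in block $j$.

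All Betti numbers of $G(p)$ are finite, since those above degree $m-1$ vanish. Theorem 1 gives $p,p'$ as in (∗), with $G(p)\cap G(p')\ne\emptyset$ and $p_i=p'_i$ for $i<j$. By (5), $d(c_p,c_{p'})\le2\delta_j<\eta_{n(j,F)}$. This again contradicts (∗). ■

Taking $n_0=0$ shows that the obstruction already occurs among problems in which each period's cost depends only on that period's decision.

Theorem 2 leaves open the possibility that only degenerate problems, with many tied strategies, are affected. To exclude it, we use a notion of stationarity that applies to all continuous objectives.

**Definition 3** *A point $y\in I^m$ is a* descent point *of $f$ if there are $z\in I^m$ and $\eta\in(0,1]$ such that*
$$f(y'+\lambda(z-y'))\le f(y')-\eta\lambda$$
*for all $y'\in I^m$ with $\|y'-y\|<\eta$ and all $\lambda\in[0,\eta]$. Otherwise $y$ is* stationary, *and $f(y)$ is a* stationary value.

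For continuously differentiable $f$, stationarity is the usual first-order condition that $\nabla f(y)\cdot(z-y)\ge0$ for all $z\in I^m$. The next lemma is a version of the standard deformation lemma.

**Lemma 4** *If $f_c$ has no stationary value in $(f_*(c),f_*(c)+\delta)$, then the inclusion $\Lambda_c(t)\subseteq\Lambda_c(t')$ is a homotopy equivalence whenever $0<t<t'<\delta$.*

**Proof.** The compact set $A=\{y:t\le f_c(y)-f_*(c)\le t'\}$ consists of descent points. Cover it by finitely many of the balls in Definition 3, with data $(y_i,z_i,\eta_i)$. Define $R_i:I^m\to I^m$ by
$$R_i(y)=y+\max\{\eta_i-\|y-y_i\|,0\}\,(z_i-y).$$
Each $R_i$ is homotopic to the identity through maps that do not increase $f_c$. The same holds for their composition $R$.

A point of $A$ is left in place until the first $R_i$ whose ball contains it is applied, and that map strictly decreases its value. By compactness, $f_c-f_c\circ R$ has a positive lower bound on $A$. Some iterate of $R$ therefore maps $\Lambda_c(t')$ into $\Lambda_c(t)$. The homotopies preserve both level sets, so this iterate is a homotopy inverse of the inclusion. ■

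**Theorem 3** *Under the hypotheses of Theorem 2, a generic $c\in\mathcal C$ has all of the following properties.*

1. *Program 1 has exactly one optimal strategy.*
2. $\displaystyle\limsup_{t\downarrow0}\ \sum_{q=0}^D\dim H_q(\Lambda_c(t))=\infty.$
3. *The objective $f_c$ has a strictly decreasing sequence of stationary values converging to $f_*(c)$.*

**Proof.** The set of $c$ whose optimal strategies all share their first $n$ decisions is open, since the best total cost for each of the $2^n$ initial segments is continuous in $c$. It is also dense. Indeed, for small $\eta>0$, replace $c$ by $(1-\eta)c$ and then subtract $\eta B$ from the period-$n$ cost of one optimal initial segment. Intersecting these sets over $n$ gives property 1.

For $0<t<t'$, let $\nu_c(t,t')$ be the rank of the map
$$\bigoplus_{q\le D}H_q(\Lambda_c(t))\longrightarrow\bigoplus_{q\le D}H_q(\Lambda_c(t')).$$
It is finite, because a compact polyhedron lies between the two level sets. For $K\in\mathbb N$, put
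$$\mathcal C_K=\{c:\ \nu_c(t,t')\le K\text{ whenever }0<t<t'<1/K\}.$$

The set $\mathcal C_K$ is closed. To see this, let $c_i\to c$ with $c_i\in\mathcal C_K$, and let $0<t<t_1<t_2<t'<1/K$. Uniform convergence of $f_{c_i}$ to $f_c$ gives, for large $i$,
$$\Lambda_c(t)\subseteq\Lambda_{c_i}(t_1)\subseteq\Lambda_{c_i}(t_2)\subseteq\Lambda_c(t').$$
Hence $\nu_c(t,t')\le K$.

Every $c\in\mathcal C_K$ satisfies $\sum_{q\le D}b_q(Y_*(c))\le K$. Otherwise, by (2), there would be $K+1$ cohomology classes on some $\Lambda_c(t')$, with $t'<1/K$, that remain independent on every smaller level set. Duality would then give $\nu_c(t,t')>K$.

By Theorem 2, each $\mathcal C_K$ is therefore nowhere dense. Let $c$ lie in none of them. Property 2 follows at once. If property 3 failed, Lemma 4 would make $\nu_c(t,t')$ equal to one finite constant for all sufficiently small $t<t'$. Then $c$ would belong to $\mathcal C_K$ for large $K$, a contradiction. ■

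**Corollary 1** *For a transformation with a fixed or local decoder and for generic $c$, the objective $f_c$ is neither quasiconvex nor definable in any o-minimal expansion of the real field. In particular, it is not convex, semialgebraic, or real analytic on a neighborhood of $I^m$.*

**Proof.** A quasiconvex function has convex level sets. The level sets of a definable function fall into finitely many homeomorphism types, each with finite Betti numbers, by the o-minimal triangulation and trivialization theorems [2, Chapters 8 and 9]. Both cases violate property 2. Semialgebraic functions and restricted analytic functions are definable in o-minimal structures [2, 13]. ■

Every component of $\Lambda_c(t)$ contains a local minimizer. So when $m\le2$ and the decoder is fixed, property 2 gives infinitely many local minimizers for generic $c$. In these dimensions, no other encoding can remove that feature of Example 1 of [9].

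## 5 Transformations that Attain the Limits

We first show that the degree $\lfloor(m-1)/2\rfloor$ cannot be lowered. The construction is a continuous version of the skeleta in general position used in [4, Example 3], built from the classical geometry of moments [8]. Path-connected solution sets in dimension three were obtained earlier, by a different construction, in [1].

**Theorem 4** *Let $m\ge3$ and $D=\lfloor(m-1)/2\rfloor$. There is a transformation into $m$ variables, with a fixed decoder, such that every $f_c$ is Hölder with exponent $\alpha/(2D+1)$ and every $\Lambda_c(t)$ is $(D-1)$-connected. Consequently, for every $c$, we have $b_0(Y_*(c))=1$ and $b_q(Y_*(c))=0$ for $0<q<D$.*

**Proof.** An unused variable does not change homotopy types, so assume that $m=2D+1$. Let $\mathcal M$ be the set of probability measures supported on at most $D+1$ points of $[0,1]$. It is compact in the weak topology. Consider the moment map
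$$\mu\mapsto\Bigl(\int u\,d\mu,\ \dots,\ \int u^{2D+1}\,d\mu\Bigr).$$

This map is injective on $\mathcal M$. The difference of two measures with equal moments has at most $2D+2$ atoms and annihilates all polynomials of degree at most $2D+1$, so it vanishes by interpolation. By Gaussian quadrature, every probability measure on $[0,1]$ shares these moments with a member of $\mathcal M$. Thus $\mathcal M$ is mapped homeomorphically onto the convex hull of the curve $(u,\dots,u^m)$, $0\le u\le1$.

This hull is a convex body, so a radial map identifies it with $I^m$ in a bi-Lipschitz way. Write $\mu_y$ for the measure corresponding to $y\in I^m$. With $h_c$ from (1), define
$$f_c(y)=\int h_c\,d\mu_y.$$
This is jointly continuous. A point $y$ is optimal exactly when all atoms of $\mu_y$ lie in $x(S_*(c))$. A fixed decoder is obtained by applying $x^{-1}$ to the smallest atom when that atom lies in $x(Z)$, and choosing any strategy otherwise.

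Wu and Yang [14, Proposition 1] show that two probability measures with at most $k$ atoms in $[-1,1]$, whose first $2k-1$ moments differ by at most $\delta$, are at Wasserstein distance $W_1=O(k\delta^{1/(2k-1)})$. By Jensen's inequality, $|f_c(y)-f_c(y')|\le M\,W_1(\mu_y,\mu_{y'})^\alpha$. The Hölder assertion follows with $k=D+1$.

It remains to show that $\mathcal M_a=\{\mu\in\mathcal M:\int h_c\,d\mu<a\}$ is $(D-1)$-connected for $a>\min h_c$. Consider a map from a sphere of dimension less than $D$ into $\mathcal M_a$. By compactness, its image lies in $\mathcal M_{a'}$ for some $a'<a$. Put $w=\max\{a'-h_c,0\}$. Then $\int w\,d\mu>0$ on the image. Move each $\mu$ along the line segment to
$$\mu'=\frac{w\,\mu}{\int w\,d\mu}.$$
This homotopy creates no new atoms and stays in $\mathcal M_a$.

The measures $\mu'$ are supported in the compact set $\{h_c\le a'\}$. That set is covered by finitely many components of $\{h_c<a\}$, each of which is an interval. Contract each of these intervals to one of its points, carrying the atoms along. This is again a homotopy in $\mathcal M_a$. It ends in the set of measures with at most $D+1$ atoms on a fixed finite subset of $\{h_c<a\}$. That set is the $D$-skeleton of a simplex, which is $(D-1)$-connected. Hence the original map is null-homotopic.

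The assertion about $Y_*(c)$ follows from (2). ■

We next locate the boundary between attainable and unattainable smoothness. Let $(\omega_n)_{n\ge0}$ be a positive sequence with $1=\omega_0\le\omega_1$ and with $\omega_n/n!$ logarithmically convex. The *Denjoy–Carleman class* $C\{\omega\}$ consists of the restrictions to $I^m$ of smooth functions $f$ that satisfy, on a neighborhood of $I^m$ and for some $A>0$,
$$|\partial^af|\le A^{|a|+1}\omega_{|a|}\qquad\text{for all multi-indices }a.$$
The choice $\omega_n=n!$ gives the analytic functions. We use two known results.

- If $\sum_n\omega_{n-1}/\omega_n=\infty$, all functions in $C\{\omega\}$ are definable in an o-minimal structure (Rolin, Speissegger and Wilkie [13]).
- If $a_0\ge a_1\ge\dots>0$ has finite sum $a$, there is a smooth $u\ge0$ with integral $1$, support in $[0,a]$, and $|u^{(n)}|\le2^n/(a_0\cdots a_n)$ for all $n$ (Hörmander [6, Theorem 1.3.5]).

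**Theorem 5** *Let $\omega$ be as above. If $\sum_n\omega_{n-1}/\omega_n<\infty$, there is a transformation into one variable, with a fixed decoder, all of whose objectives belong to $C\{\omega\}$. If the sum diverges, no transformation with a fixed or local decoder, in any number of variables, has all its objectives in $C\{\omega\}$.*

**Proof.** The second assertion follows from [13] and Corollary 1.

Suppose that the sum converges. For $\lambda>0$, take $a_0=\lambda$ and $a_n=\min\{\lambda,2\omega_{n-1}/\omega_n\}$ for $n\ge1$. This sequence is nonincreasing, and its sum tends to zero with $\lambda$ by dominated convergence. Since $a_n=2\omega_{n-1}/\omega_n$ for large $n$, a positive multiple of the corresponding function $u$ satisfies $|u^{(n)}|\le\omega_n$ for all $n$.

Take these multiples for $\lambda=1,1/2,1/3,\dots$. List as $u_1,u_2,\dots$ all their rational translates whose supports meet $[0,1]$. Define
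$$w_l(c)=\min_{[0,1]\cap\,\mathrm{supp}\,u_l}h_c-\min_{[0,1]}h_c,\qquad f_c(y)=\min_{[0,1]}h_c+\sum_{l=1}^\infty2^{-l}w_l(c)\,u_l(y).$$
The functions $w_l$ are nonnegative, continuous and uniformly bounded. Thus $f_c(y)$ and all its derivatives in $y$ are jointly continuous, and $f_c\in C\{\omega\}$.

If $y$ minimizes $h_c$, every term of the series vanishes. Otherwise, some $u_l$ is positive at $y$ and has support disjoint from the closed set $x(S_*(c))$. That term is positive. Hence $Y_*(c)=x(S_*(c))$, and any extension of $x^{-1}$ is a fixed decoder. ■

For example, the Gevrey class $\omega_n=(n!)^{1+\varepsilon}$ is attainable in one variable for every $\varepsilon>0$. For $\varepsilon=0$, no finite number of variables is enough.

## 6 Discussion

The obstruction comes from the infinite horizon. A problem with a fixed finite horizon is a linear program over a finite-dimensional simplex of mixed strategies. With an infinite horizon, additional variables can move the topological complexity to higher degrees, as in Theorem 4, but they cannot make it finite.

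The results also limit reformulations of global optimization itself. Suppose that each $f\in C^\infty[0,1]$ is assigned an objective in $C(I^m)$, continuously in $f$, and that a fixed map sends the minimizers of the new objective to minimizers of $f$. Composing with the transformation of Theorem 5 and applying Theorem 2 shows that some new objective has an optimal set with an infinite Betti number.

Three limitations should be noted. Theorem 3 is a statement about Baire category, and it gives neither an almost-everywhere assertion nor a rate of growth. The smooth objective of Theorem 5 is defined through auxiliary minimizations, and we do not claim that it is cheap to evaluate. Finally, the degree in Theorem 2 is sharp for fixed decoders, but we have not determined whether $m-1$ is sharp for local decoders.
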